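# Minimax Exponents for Nonparametric Regression with a Latent Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the panel model $Y_{i,t}=\theta_t+g(X_{i,t})+u_{i,t}$, with $T$ periods, of order $n$ independent observations per period, and $\log T=o(n)$. The function $g$ is $s$-Hölder in $d$ dimensions and the errors have bounded variance. The covariate densities are unknown, bounded and overlapping, but need not be smooth or positive.

For $d=1$ and $s=3$, Linton, Nielsen and Nielsen (2009) showed that the total squared error in the latent series tends to zero under conditions that require $T=o(\sqrt n)$. We show that, whenever $s\ge d/4$, this can be achieved if and only if $T=o(n)$. The estimator is in closed form, and the bound $d/4$ cannot be lowered.

For every $s$ and $d$ we find the minimax rate, up to an arbitrarily small power of $nT$, both for the series and for the series modulo an additive constant. The second rate has up to three regimes and can be polynomially faster than the first.

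*Keywords and Phrases:* Close Pairs; Latent Time Series; Minimax Rates; Panel Data; Rough Design

*AMS subject classification:* 62G08, 62C20.

## 1 Introduction

In a long panel, the time effects are often the main object of interest. They are estimated from the cross-sections and then treated as data in an autoregression or a unit root test. This raises the question of how many periods a given cross-section size can support when the covariate effect is nonparametric and the covariate distribution changes over time.

Linton, Nielsen and Nielsen (2009), henceforth LNN, gave a first answer. Their Theorem 3 shows that a local linear estimator satisfies

$$\sum_{t=2}^T(\hat\theta_t-\theta_t)^2\xrightarrow{P}0. \tag{1}$$

This is the condition under which Hansen, Nielsen and Nielsen (2004) justify time series analysis of estimated values. LNN take a scalar covariate and a Lipschitz second derivative. Their bandwidth must satisfy $Th^2\to0$ and $T/(\sqrt Nh)\to0$, where $N\asymp nT$ is the sample size. Together these force $T^2/n\to0$. Related work includes Mammen, Støve and Tjøstheim (2009) on additive panel models and Park, Mammen, Härdle and Borak (2009) on inference from estimated factors.

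For fixed $T$ the model is partially linear, and several sharper tools are available. Cattaneo, Jansson and Newey (2018) allow a number of series terms proportional to the sample size. Robins, Li, Tchetgen and van der Vaart (2008) and Shen, Gao, Witten and Han (2020) use unusually close pairs of observations. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) combine close pairs with a polynomial correction to estimate a variance, and the first of these papers identifies the minimax exponent. Hou and Li (2026) identify the exponent for a treatment effect at a point. All these targets have fixed dimension. Kramer, Kennedy and Opper (2026) allow many treatments, with bounds stated in terms of given nuisance errors.

Our contribution is the dependence on $T$. We work with bounded, overlapping, unknown covariate densities (Assumption A below), and obtain three results.

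- We determine the minimax exponent of the loss in (1), for all $s$ and $d$. When $s\le1$ or $s\ge d/2$ the bounds match up to constants.
- We determine the minimax exponent when the level of the series is ignored, as it is by an autoregression with an intercept. The whole path can then be recovered polynomially faster, per period, than the worst-case rate for a single period.
- We obtain the critical growth exponent of $T$ in each problem. The condition $T=o(n)$ is necessary even if $g$ is known. It suffices for (1) exactly when $s\ge d/4$. It suffices for the level-free version when $4s+2\min(s,1)>d$, which for $s\le 1$ reads $s>d/6$.

Our first estimator applies the two-scale idea of Aronow and Lopatto and of Dobriban et al. to all periods at once. Our lower bound for $s>1$ adapts the scheme of Aronow and Lopatto, and designs with gaps appear in Shen et al. The main new device is the second estimator. It uses pairwise tests in the manner of Le Cam (1973) and Birgé (1983), but learns from the covariates which tests can be trusted.

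Section 2 gives the model and section 3 the estimators. Section 4 states the rates, and section 5 applies them to (1). Section 6 concludes. The proofs are in the appendix.

## 2 Model

We observe

$$Y_{i,t}=\theta_t+g(X_{i,t})+u_{i,t},\qquad i=1,\dots,n_t,\quad t=1,\dots,T, \tag{2}$$

where $X_{i,t}\in\mathbb R^d$ has density $f_t$ and $n_t\ge n$. We put $N=nT$. As in LNN, the series $\theta$ is independent of the covariates and errors, and $\theta_1=0$. We condition on $\theta$ and impose nothing else on it. Only observations with covariates in $\mathcal X=[0,1]^d$ are used.

For $v\in\mathbb R^T$ with average $\bar v$, let $\|v\|^2=T^{-1}\sum_t(v_t-\bar v)^2$. We call $v$ *centred* if $\bar v=0$. The two losses are

$$D_1(\hat\theta)=\sum_{t=2}^T(\hat\theta_t-\theta_t)^2,\qquad D_0(\hat\theta)=\min_{c\in\mathbb R}\sum_{t=1}^T(\hat\theta_t-\theta_t-c)^2=T\|\hat\theta-\theta\|^2 .$$

If $\hat\theta_1=0$, then $D_0\le D_1$. With $s>0$ the smoothness of $g$, define

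$$b=\min(s,1),\qquad \psi(m)=(m^bN^s)^{-2/(d+2b)} .$$

The quantity $\psi(m)$ will measure the cost of not knowing $g$ when a group of $m$ observations is compared with the rest of the sample.

## 3 Estimation

Fix an integer $J\ge1$; for the first estimator $J=1$ is enough. Put $n'=n/(2J+4)$ and $N'=n'T$. Form a pilot subsample and subsamples $0,\dots,J$, all disjoint, by giving each an independent Poisson($n'$) number of observations from each period. Within a subsample, write the observations with covariates in $\mathcal X$ as $(t_i,X_i,Y_i)$. If the data run out, or a step below is undefined, return zero.

All bandwidths are dyadic, that is, of the form $2^{-l}$. Let $\mathcal P_h$ be the functions that are polynomials of degree less than $s$ on each dyadic cube of side $h$. For such a cube $Q$, let $p_Q(x)\in\mathbb R^q$ be a basis of these polynomials that is orthonormal for the uniform probability on $Q$.

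Choose $h_0$ with $\lambda\le N'h_0^d<2^d\lambda$, where $\lambda\geq1$ is a large constant. On the pilot subsample, let $(\tilde\theta,\tilde g)$ minimize

$$\sum_i\big(Y_i-\vartheta_{t_i}-\gamma(X_i)\big)^2,\qquad \vartheta\in\mathbb R^T,\ \gamma\in\mathcal P_{h_0}.$$

Let $\Omega$ be the union of the cubes of side $h_0$ for which $\Gamma_Q=\sum_{X_i\in Q}p_Q(X_i)p_Q(X_i)^\top\succeq I$.

In the other subsamples, put $R_i=Y_i-\tilde g(X_i)$. For $h\le h_0$, let $\mathcal Q_h$ be the dyadic cubes of side $h$ in $\Omega$. An *$h$-pair* is an ordered pair $(i,i')$ of distinct observations from one subsample that lie in the same cube of $\mathcal Q_h$. The number of $h$-pairs is of order $\mu_h=N'^2h^d$.

### 3.1 An estimator in closed form

Let $h$ be the largest dyadic number not exceeding $h_0\min\{1,(nN^{-2s/d})^{-1/(d+2b)}\}$. On subsample 0, let $\check\theta$ minimize

$$\sum_{h\text{-pairs}}\big(R_i-R_{i'}-\vartheta_{t_i}+\vartheta_{t_{i'}}\big)^2. \tag{3}$$

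On subsample 1, let $\hat c$ be the average of $R_i-R_{i'}+\check\theta_{t_{i'}}$ over the $h$-pairs with $t_i=1$. Set $\hat\theta_1=0$ and $\hat\theta_t=\check\theta_t-\hat c$ for $t\ge2$.

### 3.2 An estimator of the path up to its level

The motivation is as follows. The bias of a pair comparison in a centred direction $v$ is controlled by

$$f_v=T^{-1}\sum_tv_tf_t .$$

Since the densities are bounded, $f_v$ can be large in only a few directions, and the covariates reveal which. The other directions can be settled with a large bandwidth. This leaves a smaller problem, for which we can afford a smaller bandwidth, and so on.

Fix $\eta\in(0,1)$, take $J=\lceil1/\eta\rceil$, and put

$$\epsilon^2=n^{-1}+N^\eta\psi(N)+(nN)^{-2s/d},\qquad A=N^{-s/d}.$$

If $\psi(n)\le\epsilon^2$, set $\hat\theta^\circ=\hat\theta$. Otherwise $A>\epsilon$, as shown in section A.3. In that case put $K_{-1}=T$ and, for $0\le j\le J$,

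$$A_j=A(\epsilon/A)^{j/J},\qquad K_j=A_j^2/\epsilon^2,\qquad \bar K_j=\min(K_{j-1},T).$$

Let $h_j$ be the largest dyadic number not exceeding $h_0(A_j/A)^{1/b}$. Let $\mathcal K_j$ be the set of dyadic $k<h_j$ with $(2k)^s>\epsilon$.

For $Q\in\mathcal Q_h$, define the following sums over the $h$-pairs in $Q$:

$$S_Q(v,\vartheta)=\mu_h^{-1}\sum v_{t_i}\big(R_i-R_{i'}-\vartheta_{t_i}+\vartheta_{t_{i'}}\big),\qquad G_Q(v)=\mu_h^{-1}\sum v_{t_i}v_{t_{i'}}\,p_Q(X_i)^\top p_Q(X_{i'}).$$

Round $j$ uses subsample $j$ and truncated versions of these statistics. For a nonzero centred $v$, put $x=C_1\bar K_j\|v\|/\epsilon$.

- $\hat S_j(v,\vartheta)$ is the sum over $\mathcal Q_{h_j}$ of the $S_Q(v,\vartheta)$, each clipped at $\pm\|v\|(\mu_{h_j}x)^{-1/2}$.
- $\hat G_k(v)$ is the positive part of the sum over $\mathcal Q_k$ of the $G_Q(v)$, each clipped at $\pm\|v\|^2(\mu_kx)^{-1/2}$.
- The estimated bias bound is $\hat B_j(v)=A_j\hat G_{h_j}(v)^{1/2}+\sum_{k\in\mathcal K_j}k^s\hat G_k(v)^{1/2}$.

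Let $L$ bound $|g|$ and let $\sigma^2$ bound the error variance. Take the points of $\epsilon\mathbb Z^T$ whose $t$th coordinate is within $L+2\sigma+1$ of the median pilot response in period $t$, for every $t$. Keep one point from each class modulo constant vectors, and call the resulting list $\mathcal L_{-1}$. For $j=0,\dots,J$, proceed as follows.

1. For $\vartheta,\vartheta'\in\mathcal L_{j-1}$, let $v$ be the centred version of $\vartheta'-\vartheta$. Call the pair *testable* if $\|v\|\ge m_j\epsilon$ and $\hat B_j(v)\le c_1\|v\|^2$.
2. Eliminate $\vartheta$ if $\hat S_j\big(v,(\vartheta+\vartheta')/2\big)\ge0$ for some $\vartheta'\in\mathcal L_{j-1}$ with which it forms a testable pair.
3. Let $\mathcal L_j$ be a maximal set of survivors with mutual distances at least $m_j\epsilon$ in $\|\cdot\|$.

The estimator $\hat\theta^\circ$ is a member of $\mathcal L_J$. The constants $c_1,C_1,m_0,\dots,m_J$ are fixed in section A.3 and do not depend on $n$ or $T$.

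## 4 Asymptotic results

**ASSUMPTION A.**

1. *The pairs $(X_{i,t},u_{i,t})$ are independent, with a law that depends only on $t$. For $x\in\mathcal X$, $\mathbb E[u_{i,t}\mid X_{i,t}=x]=0$ and $\mathbb E[u_{i,t}^2\mid X_{i,t}=x]\le\sigma_t^2\le\sigma^2$.*
2. *On $\mathcal X$ we have $f_t\le F$, and $f_*=\min_tf_t$ satisfies $\int_{\mathcal X}f_*\ge\kappa$.*
3. *On $\mathcal X$, the derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.*
4. *We have $n\le n_t\le C_0n$, $n\to\infty$, $T\ge2$ and $\log T=o(n)$.*

The positive constants $s,d,\sigma,F,\kappa,L,C_0$ are fixed. We take $F\ge6^d$ and $\kappa\le1/3$, which matters only for the lower bounds. Let $\mathcal M$ be the class of models (2) satisfying A1–A3. Estimators may be randomized, and $\lambda$ is taken large enough in terms of $s,d,F,\kappa$.

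### 4.1 Asymptotics for the normalized series

**Theorem 1** *Suppose that Assumption A holds.*

*(i) Uniformly over $\mathcal M$, the estimator of section 3.1 satisfies*

$$D_1(\hat\theta)=O_P\big(T\{n^{-1}+\psi(n)\}\big).$$

*(ii) For every $\eta>0$ there is $c>0$ such that, for large $n$, every estimator satisfies*

$$\sup_{\mathcal M}\mathbb P\Big(D_1\ge cT\{n^{-1}+N^{-\eta}\psi(n)\}\Big)\ge1/7 .$$

*If $s\le1$, this holds with $\eta=0$.*

The proof of (i) uses the variances only through bounds on $\sigma_1^2$ and $T^{-1}\sum_t\sigma_t^2$. It therefore covers the setting of LNN's Theorem 3, with $d=1$ and $s=3$, on any interval in their covariate set. Indeed, their equicontinuous and uniformly positive densities satisfy A2. Their equicontinuous variance functions and their conditions B1 and B3 give the two variance bounds.

### 4.2 Asymptotics up to the level

**Theorem 2** *Suppose that Assumption A holds, and let $\eta\in(0,1)$.*

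*(i) For every $\alpha>0$, the constants of section 3.2 and a constant $C$ can be chosen so that*

$$\limsup_{n\to\infty}\ \sup_{\mathcal M}\mathbb P\Big(D_0(\hat\theta^\circ)>CT\{n^{-1}+N^\eta\psi(N)+(nN)^{-2s/d}\}\Big)\le\alpha .$$

*(ii) There is $c>0$ such that, for large $n$, every estimator satisfies*

$$\sup_{\mathcal M}\mathbb P\Big(D_0\ge cT\{n^{-1}+N^{-\eta}\psi(N)+(nN)^{-2s/d}\}\Big)\ge1/7 .$$

*If $s\le1$, part (ii) holds with $\eta=0$.*

The lower bounds in both theorems use only $N(0,\sigma^2)$ errors that are independent of the covariates. The term $T/n$ is a lower bound even when $g$ and the $f_t$ are fixed and known.

The term $\psi(N)$ comes from a bias shared by half of the periods. Its square root is the formal limit of the rough-design rate of Hou and Li (2026) for a constant effect and an unrestricted propensity score. We claim no novelty for this exponent when $T$ is fixed. The term $(nN)^{-2s/d}$ comes from variation in $g$ on a scale so fine that a given period may have no close pair at all.

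Each term can dominate. For example, take $s=1$, $d=8$ and $T=n^\beta$. The minimax loss per period is then $n^{-e+o(1)}$, with $e$ given in Table 1.

**Table 1**

| | $0<\beta\le2/3$ | $2/3\le\beta\le2$ | $2\le\beta\le3$ | $\beta\ge3$ |
|---|---|---|---|---|
| $D_1/T$ | $(2+\beta)/5$ | $(2+\beta)/5$ | $(2+\beta)/5$ | $1$ |
| $D_0/T$ | $2(1+\beta)/5$ | $(2+\beta)/4$ | $1$ | $1$ |

Thus the normalization $\theta_1=0$ can cost a power of $n$. An unfavourable design in the first period affects every normalized coordinate.

## 5 Time series analysis

Say that $D_1\to0$, or $D_0\to0$, is *attainable* if some sequence of estimators achieves it in probability, uniformly over $\mathcal M$. The first property is (1).

The second property gives (1) for $\hat\theta-c$, with some random constant $c$. It therefore serves equally well for any statistic that is unchanged when a constant is added to the series. Examples are the slopes of an autoregression with an intercept and the corresponding Dickey–Fuller statistics.

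**Theorem 3** *Suppose that Assumption A holds.*

*(i) If $4s\ge d$, then $D_1\to0$ is attainable if and only if $T/n\to0$. In that case $\hat\theta$ attains it.*

*(ii) If $4s<d$, put $\beta_1=(2s+2b)/(d+2b-2s)<1$. Then $\hat\theta$ attains $D_1\to0$ when $T=o(n^{\beta_1})$. No estimator does so when $T\ge n^\beta$ for a fixed $\beta>\beta_1$. For $s\le1$, the condition $T=o(n^{4s/d})$ is necessary and sufficient.*

*(iii) If $4s+2b>d$, then $D_0\to0$ is attainable if and only if $T/n\to0$.*

*(iv) If $4s+2b\le d$, put $\beta_0=(2s+2b)/(d-2s)\le1$. Then $D_0\to0$ is attainable when $T\le n^\beta$ for a fixed $\beta<\beta_0$. It is not attainable when $T\ge n^\beta$ for a fixed $\beta>\beta_0$.*

At LNN's smoothness $s=3$, the condition $T=o(n)$ thus gives (1) with up to twelve covariates. It gives the level-free version with up to thirteen.

REMARK. The necessity statements concern the two losses. A particular time series procedure may remain valid under less than (1).

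## 6 Conclusions

Under Assumption A we have found the minimax exponents for the latent series, with and without its level, and the critical growth exponents for the number of periods.

Three limitations remain. First, the factors $N^{\pm\eta}$ leave the exact order open in some regimes. Second, the estimators are tuned to the class, and $\hat\theta^\circ$ searches a list of exponential size. Third, the lower bounds other than $T/n$ use rough densities that vanish on part of the cube. They do not settle the problem for densities that are smooth or bounded away from zero.

## A Appendix

Throughout, $n$ is large. The constants $c,C$ may depend on the constants in Assumption A and on $\lambda,\alpha,\eta$. All probability bounds are uniform over $\mathcal M$. We write $\mathbf 1$ for the vector of ones and $\mathbf e_t$ for the unit vectors.

The data run out with probability at most $Te^{-cn}\to0$. We may therefore treat the subsamples as independent Poisson processes, with intensity $n'f_t$ in period $t$. By Poisson splitting, each contains a *common part*. Its locations have intensity $N'f_*$, and its period labels are independent, uniform, and independent of the locations.

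Once $\Omega$ is given, integrals and $L^2$ norms are over $\Omega$ unless stated otherwise. Let $\Pi_h$ average over the cubes of $\mathcal Q_h$, and let $P_h$ be the $L^2$ projection on $\mathcal P_h$. Put

$$\bar f=T^{-1}\sum_tf_t,\qquad \Phi_hw=w\,\Pi_h\bar f-\Pi_h(w\bar f),\qquad a=N^{-s/d}+n^{-1/2}.$$

### A.1 Lemmas

**Lemma 1** *Let $t_{l,i}$, for $l\le m$ and $i\le r$, be independent and uniform on $\{1,\dots,T\}$. Let fixed weights satisfy $\sum_iw_{l,i}=0$ and $\sum_iw_{l,i}^2=1$ for each $l$. With probability at least $1-Te^{-m/(8rT)}$,*

$$\sum_l\Big(\sum_iw_{l,i}v_{t_{l,i}}\Big)^2\ge\frac m2\|v\|^2\qquad\text{for all }v.$$

**Proof of Lemma 1.** The vectors $\xi_l=\sum_iw_{l,i}\mathbf e_{t_{l,i}}$ are independent and orthogonal to $\mathbf 1$. They satisfy $|\xi_l|^2\le r$ and $\mathbb E\xi_l\xi_l^\top=T^{-1}(I-\mathbf 1\mathbf 1^\top/T)$.

We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of dimension at most $T$ and norm at most $r$, whose mean has least eigenvalue $\mu$. The least eigenvalue of the sum is below $\mu/2$ with probability at most $Te^{-\mu/(8r)}$. Apply this on $\mathbf 1^\perp$ with $\mu=m/T$. ∎

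**Lemma 2** *On $\Omega$ we can write $g-\tilde g=\mathrm{const}+r+\zeta$, with $r-g\in\mathcal P_{h_0}$, so that the following holds. Fix $\alpha>0$ and a bounded number of deterministic bandwidths $h\le h_0$. With probability at least $1-\alpha/2-o(1)$, for each of these $h$,*

$$\int_\Omega f_*\ge\frac\kappa4,\qquad \|r+\zeta\|_2\le C,\qquad \|\Phi_hr\|_2\le Ca\Big(\frac h{h_0}\Big)^b,\qquad z_1^2+\frac1T\sum_tz_t^2\le\frac CN, \tag{4}$$

*where $z_t=\int f_t\Phi_h\zeta$.*

**Proof of Lemma 2.** *The set $\Omega$.* The cubes of side $h_0$ with $\int_Qf_*\ge\kappa|Q|/2$ carry $f_*$-mass at least $\kappa/2$. Consider such a cube.

By compactness, the fraction of $Q$ on which $|w^\top p_Q|\le\delta$ tends to zero with $\delta$, uniformly over unit vectors $w$. Since $f_*\le F$, it follows that $\mathbb E\Gamma_Q\succeq cN'|Q|I$. The variances of the entries of $\Gamma_Q$ sum to at most $CN'|Q|$. These two constants do not depend on $\lambda$. For large $\lambda$, Chebyshev's inequality therefore gives $\mathbb P(Q\subset\Omega)\ge3/4$.

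The cubes are independent. Hence $\int_\Omega f_*$ has mean at least $3\kappa/8$ and variance at most $F^2h_0^d\to0$. This proves the first bound.

*The pilot series.* Let $g_0\in\mathcal P_{h_0}$ consist of the Taylor polynomials of $g$ at the cube centres, so that $|g-g_0|\le Ch_0^s$. Let $\mathsf D$ be the matrix of period dummies. Let $\mathsf M$ be the projection onto the orthogonal complement of $\mathcal P_{h_0}$, evaluated at the pilot covariates. With $\mathsf G=\mathsf D^\top\mathsf M\mathsf D$, we have $\mathsf G\mathbf 1=0$ and

$$\mathsf G(\tilde\theta-\theta)=\mathsf D^\top\mathsf M(g-g_0+u).$$

Within each cube, divide the common part into groups of $q+1$ points, leaving at most $q$ over. If $\lambda\ge4q/\kappa$, there are at least $cN$ groups with probability tending to one.

Each group supports a unit vector, depending only on its locations, that is orthogonal to the polynomials. Its entries sum to zero. These vectors are orthonormal and lie in the range of $\mathsf M$. Lemma 1 gives $\mathsf G\succeq cnI$ on $\mathbf 1^\perp$ with probability tending to one. On that event,

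$$\|\tilde\theta-\theta\|^2\le\frac C{nT}\sum_i(g-g_0)^2(X_i)+\frac C{n^2T}|\mathsf D^\top\mathsf Mu|^2 .$$

Column $i$ of $\mathsf M$ has norm at most one and is supported on the $N_i$ observations in the cube of $X_i$. Its image under $\mathsf D^\top$ therefore has squared norm at most $N_i$. The cube counts are Poisson with bounded means, so

$$\mathbb E|\mathsf D^\top\mathsf Mu|^2\le\mathbb E\sum_i\sigma_{t_i}^2N_i\le CN .$$

Thus $\|\tilde\theta-\theta\|=O_P(a)$.

*The pilot function.* For a vector $w$ indexed by the observations, define $\mathcal Sw=p_Q^\top\Gamma_Q^{-1}\sum_{X_i\in Q}p_Q(X_i)w_i$ on each $Q\subset\Omega$. Since $\Gamma_Q\succeq I$ and least squares is a projection,

$$\|\mathcal Sw\|_2^2\le h_0^d\sum_iw_i^2. \tag{5}$$

Let $e$ be the centred version of $\tilde\theta-\theta$, and take $w_i=(g-g_0)(X_i)-e_{t_i}$. The normal equations give the stated decomposition, with

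$$r=g-g_0-\mathcal Sw,\qquad \zeta=-\mathcal Su .$$

With probability tending to one, every period has at most $n$ pilot points. Hence (5) gives $\|\mathcal Sw\|_2=O_P(a)$. It also gives $\mathbb E\|\zeta\|_2^2\le C$. The second bound in (4) follows.

On a cube of side $h$, the oscillation of $g-g_0$ is at most $Ch_0^s(h/h_0)^b$. For $s\le1$ this is the Hölder condition. For $s>1$ it follows from $|\nabla(g-g_0)|\le Ch_0^{s-1}$. Equivalence of norms on polynomials gives

$$\|\mathcal Sw-\Pi_h\mathcal Sw\|_2\le C(h/h_0)\|\mathcal Sw\|_2 .$$

The operator $\Phi_h$ is bounded on $L^2$ and $\Phi_h\Pi_h=0$. The third bound follows.

Finally, $z_t=\int\zeta\,(f_t\Pi_h\bar f-\bar f\,\Pi_hf_t)$, and the function in parentheses is bounded by $F^2$. Given the pilot design, the restrictions of $\zeta$ to the cubes of side $h_0$ are independent with mean zero. Cauchy–Schwarz on each cube gives $\mathbb Ez_t^2\le F^4h_0^d\,\mathbb E\|\zeta\|_2^2\le C/N$. Markov's inequality gives the last bound. ∎

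For the upper bounds we now condition on a pilot subsample satisfying (4). Put $\kappa_0=\kappa^2/16$, $S_h=\sum_{Q\in\mathcal Q_h}S_Q$, and

$$W_{tt'}=\int\Pi_hf_t\,\Pi_hf_{t'},\qquad \mathcal E_h(v,e)=\frac1{2T^2}\sum_{t,t'}W_{tt'}(v_t-v_{t'})(e_t-e_{t'}).$$

By Cauchy–Schwarz, $\kappa_0\le\int(\Pi_hf_*)^2\le W_{tt'}\le F^2$. Hence

$$\mathcal E_h(v,v)\ge\kappa_0\|v\|^2,\qquad |\mathcal E_h(v,e)|\le F^2\|v\|\,\|e\|. \tag{6}$$

**Lemma 3** *Let $h\le h_0$ and $\max_t|\vartheta_t-\theta_t|\le C$. Then*

$$\mathbb ES_h(v,\vartheta)=\mathcal E_h(v,\theta-\vartheta)+\int f_v\Phi_h(r+\zeta),\qquad \sum_{Q\in\mathcal Q_h}\mathbb ES_Q(v,\vartheta)^2\le\frac C{\mu_hT}\sum_tv_t^2(1+\sigma_t^2).$$

*For centred $v$,*

$$\sum_{Q\in\mathcal Q_h}\mathbb EG_Q(v)=\|P_hf_v\|_2^2,\qquad \sum_{Q\in\mathcal Q_h}\mathbb EG_Q(v)^2\le C\|v\|^4/\mu_h .$$

**Proof of Lemma 3.** Let $U_Q$ be the sum of a function $\varphi$ over the $h$-pairs in $Q$. The number $N_Q$ of points in $Q$ is Poisson with bounded mean. Mecke's formula (Last and Penrose 2017, Theorem 4.4) and the inequality $U_Q^2\le N_Q^2\sum\varphi^2$ give

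$$\mathbb EU_Q=\iint\varphi,\qquad \mathbb EU_Q^2\le\mathbb E(N_Q+2)^2\iint\varphi^2\le C\iint\varphi^2, \tag{7}$$

where the integrals are against the intensity of the observations in $Q$.

With $e=\theta-\vartheta$ and $w=r+\zeta$, the first identity reads

$$\mathbb ES_Q=\frac1{T^2h^d}\sum_{t,t'}v_t\int_Q\int_Q\{e_t-e_{t'}+w(x)-w(x')\}f_t(x)f_{t'}(x')\,dx\,dx'.$$

Summing over $Q$ gives the stated mean. The second part of (7) gives

$$\sum_Q\mathbb ES_Q^2\le \frac{C}{\mu_hT^2}\sum_{t,t'}v_t^2\big(1+\sigma_t^2+\sigma_{t'}^2+\|w\|_2^2\big).$$

Likewise, $\mathbb EG_Q=h^{-d}\big|\int_Qf_vp_Q\big|^2=\int_Q(P_hf_v)^2$. The last bound follows from (7) and $|p_Q|\le C$. ∎

**Lemma 4** *Let the $Z_Q$ be independent with $\sum\mathbb EZ_Q^2\le CV$, and let $\bar Z_Q$ be $Z_Q$ clipped at $\pm\sqrt{V/x}$. With probability at least $1-2e^{-x}$,*

$$\Big|\sum\bar Z_Q-\sum\mathbb EZ_Q\Big|\le C'\sqrt{Vx},$$

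*where $C'$ depends only on $C$.*

**Proof of Lemma 4.** Put $\tau=\sqrt{V/x}$. Clipping changes the total mean by at most $CV/\tau$. By Bernstein's inequality, the clipped sum is within $\sqrt{2CVx}+2\tau x$ of its mean with the stated probability. ∎

The next lemma shows that few candidates can be pairwise untestable.

**Lemma 5** *Let $\mathcal L$ be a finite nonempty set of centred vectors. Suppose that all distinct $v,v'\in\mathcal L$ satisfy*

$$\|v-v'\|\ge\delta_0,\qquad \|v-v'\|^2\le A'\|f_{v-v'}\|_2 .$$

*Then $\log|\mathcal L|\le C(A'/\delta_0)^2$.*

**Proof of Lemma 5.** Let $(\xi_t)$ be Gaussian with mean zero and covariances $\int f_tf_{t'}$. Put $\xi(v)=T^{-1}\sum_tv_t\xi_t$, which has variance $\|f_v\|_2^2$. By Cauchy–Schwarz, the expected supremum of $\xi(v)$ over centred $v$ with $\|v\|\le2\delta$ is at most $2F\delta$.

We use Sudakov's inequality (Boucheron, Lugosi and Massart 2013, Theorem 13.4). It states that $m$ jointly Gaussian mean-zero variables at mutual $L^2$ distances at least $\varrho$ have expected maximum at least $c\varrho\sqrt{\log m}$. Take $\varrho=\delta^2/A'$. Then a $\delta$-separated subset of $\mathcal L$ inside a ball of radius $2\delta$ has at most $\exp(CA'^2/\delta^2)$ points.

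Let $\mathcal N_0=\mathcal L$, and let $\mathcal N_{l+1}$ be a maximal $2^{l+1}\delta_0$-separated subset of $\mathcal N_l$. Then

$$|\mathcal N_l|\le|\mathcal N_{l+1}|\exp(C4^{-l}A'^2/\delta_0^2).$$

Eventually $|\mathcal N_l|=1$. Multiplying these inequalities proves the lemma. ∎

The remaining lemmas concern lower bounds, with $N(0,\sigma^2)$ errors. We take $n_t=n$. The unbalanced case follows by replacing $n$ with $\lceil C_0n\rceil$. When a construction has $\theta_1\ne0$, we move this small constant from $\theta$ to $g$, which leaves the law of the data unchanged.

Divide $\mathcal X$ into $M=H^{-d}$ cubic *blocks* of side $H$. The *three-cube prior* is defined as follows. In each block, fix three cubes of side $H/6$ whose concentric doubles lie in the block and have disjoint interiors. Mark them with a uniform random permutation of $-1,0,1$, independently across blocks.

Using smooth bumps supported in the doubles, let $g$ equal $\delta$ times the mark on each small cube. For $\delta=cH^s$ with $c$ small, A3 holds with $L/2$ in place of $L$. Each period has a uniform density on one of three sets:

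- type 0: the cubes marked $0$ or $1$;
- type 1: the cubes marked $-1$ or $0$;
- type $*$: all the small cubes.

Any assignment of types satisfies A2. The observations fall in independent uniform blocks, whatever the marks and types. Given these blocks, the data in different blocks are independent under the prior. We also have the following property.

(P) *Suppose an observation of type $\tau\in\{0,1\}$ is alone in its block. Then its location is uniform on the three cubes, and $\delta\tau+g(X)$ is uniform on $\{0,\delta\}$ and independent of the location.*

**Lemma 6** *Every estimator satisfies $\sup_{\mathcal M}\mathbb P\big(D_0\ge cT\max\{n^{-1},(nN)^{-2s/d}\}\big)\ge1/7$.*

**Proof of Lemma 6.** We use Assouad's argument. For $l\le T'=\lfloor T/2\rfloor$, let $\theta_{2l}=\delta\tau_l$, where the $\tau_l$ are independent fair bits. Set the other coordinates to zero. Suppose that changing one bit changes the law of the data by at most $1/2$ in total variation.

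Estimate $\tau_l$ by comparing $\hat\theta_{2l}-\hat\theta_{2l-1}$ with $\delta/2$. The expected number of errors is at least $T'/4$. Hence there are at least $T'/8$ errors with probability at least $1/7$. Each error contributes at least $\delta^2/8$ to $D_0$.

For fixed $g$ and $f_t$, Pinsker's inequality shows that $\delta=\sigma/\sqrt n$ is admissible. This gives the first term.

For the second term, use the three-cube prior with $2nN\le M\le CnN$. Give period $2l$ type $\tau_l$, and give all other periods type 0. With probability at least $1-nN/M\ge1/2$, every observation from period $2l$ is alone in its block. On this event, by (P), the conditional law of the data does not depend on $\tau_l$. So $\delta\asymp(nN)^{-s/d}$ is admissible. ∎

For $s>1$ we need design priors with prescribed moments. Let $\mathcal Z=[0,1]^d\times\{0,1\}$, and let $\mathcal F$ be the continuous functions from $\mathcal Z$ to $[1/2,3/2]$. Write $f^{\otimes k}(z)=\prod_{i\le k}f(z_i)$.

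For a function on $\mathcal Z^k$, let $\|\cdot\|_\otimes$ be the infimum of $\sum_l|c_l|$ over its representations $\sum_lc_l\prod_{i\le k}\phi_{l,i}(z_i)$ with continuous $|\phi_{l,i}|\le1$. The functions of finite norm form a Banach algebra, and this norm dominates the supremum norm.

**Lemma 7** *For each integer $K\geq1$ there is $c_K>0$ with the following property. Let $R_{\beta,k}$ be symmetric functions on $\mathcal Z^k$, for $1\le k\le K$ and countably many $\beta$, with $\sum_{\beta,k}\|R_{\beta,k}\|_\otimes\le c_K$. Then there are a nonzero finite measure $\pi$ and signed measures $\nu_\beta$ on a countable subset of $\mathcal F$ such that*

$$\sum_\beta|\nu_\beta|\le\pi,\qquad \nu_\beta(\mathcal F)=0,\qquad \int f^{\otimes k}d\nu_\beta=R_{\beta,k}\int f^{\otimes k}d\pi\quad(1\le k\le K).$$

**Proof of Lemma 7.** We first claim that a symmetric function $U$ on $\mathcal Z^k$ is the $k$th moment of a countably supported signed measure on $\mathcal F$ with two properties. Its other moments of orders $0,\dots,K$ vanish, and its variation is at most $C_K\|U\|_\otimes$.

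To see this, take continuous $|\phi_i|\le1$ and put $f_w=w_0+\sum_{i\le k}w_i\phi_i$. The coefficient of $w_1\cdots w_k$ in $f_w^{\otimes l}$ is zero unless $l=k$. For $l=k$, it is $k!$ times the symmetrization of $\prod_i\phi_i(z_i)$.

On polynomials in $w$ of degree at most $K$, extracting this coefficient is a fixed finite combination of evaluations in the open set $|w_0-1|+\sum_{i\ge1}|w_i|<1/2$. On that set $f_w\in\mathcal F$. Summing over a representation of $U$ proves the claim.

For $f\in\mathcal F$, apply the claim to $R_{\beta,k}f^{\otimes k}$ and sum over $k$. This gives signed measures $\nu_{\beta,f}$. If $c_K$ is small, their variations sum over $\beta$ to at most $1/2$. Let $\pi_0$ be the unit mass at $f=1$, and define

$$\pi_{l+1}=\sum_f\pi_l(f)\sum_\beta|\nu_{\beta,f}|,\qquad \pi=\sum_{l\ge0}\pi_l,\qquad \nu_\beta=\sum_f\pi(f)\,\nu_{\beta,f}.$$

Then $\pi$ has mass at most 2, and $\sum_\beta|\nu_\beta|\le\sum_{l\ge1}\pi_l\le\pi$. The moment identities follow by linearity. ∎

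**Lemma 8** *Let $I$ be a set of periods with $1\le|I|\le T/2$. Put $m=n|I|$ and suppose $\psi(m)\ge1/m$. For every $\eta>0$ there are $\delta$ with $\delta^2\ge cN^{-\eta}\psi(m)$ and two priors on $\mathcal M$ such that:*

- *under each prior $\theta$ is fixed, and the two values differ by $\delta\mathbf 1_I$ plus a constant vector;*
- *the two laws of the data are within $1/2$ in total variation.*

*If $s\le1$, one may take $\eta=0$.*

**Proof of Lemma 8.** *The case $s\le1$.* Use the three-cube prior. Under hypothesis $\tau\in\{0,1\}$, the periods in $I$ have type $\tau$ and $\theta_t=\delta(\tau-1/2)$. The other periods have type $*$ and $\theta_t=0$.

Negating the marks exchanges types 0 and 1. The covariates therefore have the same joint law under both hypotheses, and we condition on them. A block contributes no Kullback–Leibler divergence if it contains no observation from $I$. By (P), the same is true if it contains only one observation.

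In any other block, with $k\ge2$ observations, both response laws are Gaussian location mixtures with means in $[-\delta,\delta]^k$. By convexity, the divergence is at most $2k\delta^2/\sigma^2$. Such a block contains at least $k/2$ ordered pairs whose first member comes from $I$. The expected total number of these pairs is at most $mN/M$.

The total divergence is thus at most $4\delta^2mN/(\sigma^2M)$. Take $M\asymp(mN)^{d/(d+2s)}$ and $\delta=cH^s$ with $c$ small. Then $\delta^2\asymp\psi(m)$, and Pinsker's inequality finishes this case.

*The case $s>1$.* The use of regularized cardinal polynomials, separated representations and Poisson reweighting follows Aronow and Lopatto (2026). Here they serve to shift the conditional law of Gaussian coefficients.

Take $\eta<1$, an integer $K>1/\eta$, and $M\asymp N^{1+\eta}$. Put

$$\Lambda=\log N,\qquad \rho=(mN^{-2s/d})^{-1/(d+2)},\qquad a_0=cH^s/\Lambda,\qquad \delta=a_0\rho\,\Lambda^{-K-2}.$$

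The hypothesis $\psi(m)\ge1/m$ gives $\rho\le1$, and $m\le N$ gives $\rho\ge N^{-1/(d+2)}$. Since $\psi(m)=N^{-2s/d}\rho^2$, we have $\delta^2\ge N^{-3s\eta/d}\psi(m)$. This suffices because $\eta$ is arbitrary.

*Step 1: the experiment.* Identify the central cube of side $H/2$ in each block with $[0,1]^d$. Each block receives an independent pair $(f,\gamma)$. Here $f\in\mathcal F$, and $\gamma$ is the coefficient vector of a polynomial $p_\gamma$ of degree less than $K$, with $|\gamma|_\infty\le\Lambda$. Set $g=a_0p_\gamma$ on the central cube and cut it off smoothly inside the block. For small $c$, A3 holds with $L/2$.

Give the periods in $I$ label $\iota=1$ and the others label $\iota=0$. Put $m_1=m$ and $m_0=N-m$. Let $\omega$ be the measure on $\mathcal Z$ equal to $4m_\iota/M$ times Lebesgue measure on label $\iota$. In each block, observe a Poisson process of points $z_i=(x_i,\iota_i)$ with intensity $f\,d\omega$. Under hypothesis $\tau\in\{0,1\}$, the responses are

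$$Y_i=\tau\delta\iota_i+a_0p_\gamma(x_i)+u_i .$$

The normalized covariate densities lie between $2^d/3$ and $3\cdot2^d$ on the central cubes, so they satisfy A2. The number of points with label $\iota$ is Poisson with mean at least $2m_\iota$. With probability tending to one we can select $m_\iota$ of them at random and distribute them among the periods, which produces the panel. It is therefore enough to show that the two Poisson mixtures have total variation distance $o(1)$.

*Step 2: interpolation.* For $z\in\mathcal Z^k$ with $1\le k\le K$, define

$$\ell_i(x)=\int_{\mathcal T}\prod_{j\ne i}\langle x-x_j,\,x_i-x_j\rangle\,e^{-y_j|x_i-x_j|^2}\,dy,\qquad \mathcal T=\Big\{y\in(0,\infty)^{k-1}:\prod_{j\neq i}\max(1,y_j)\le\rho^{-2}\Big\},$$

with $\ell_1=1$ when $k=1$. Then $\ell_i(x_j)=0$ for $j\ne i$.

For distinct points, $\ell_i(x_i)$ is the probability that independent exponential variables $y_j$, with rates $|x_i-x_j|^2$, fall in $\mathcal T$. Averaging over a uniform $x_j$ gives $\mathbb P(y_j>y)\le Cy^{-d/2}$. Markov's inequality with power $(d-\eta)/2$ therefore gives

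$$\int(1-\ell_i(x_i))^2\,dx_1\cdots dx_k\le C\rho^{d-\eta}. \tag{8}$$

For a standard Gaussian vector $V$ and $w\in\mathbb R^d$,

$$w\,e^{-y|w|^2}=(2y)^{-1/2}\,\mathbb E\big[V\sin(\sqrt{2y}\,V^\top w)\big].$$

Take $w=x_i-x_j$ and expand the sine of the difference. Each coordinate of the left side then has $\|\cdot\|_\otimes$ norm at most $Cy^{-1/2}$. Hence each coefficient of $\ell_i$, as a function of $z$, has norm at most

$$C\int_{\mathcal T}\prod_jy_j^{-1/2}dy\le\frac C\rho\Big(\int_0^{\rho^{-2}}\{y\max(1,y)\}^{-1/2}dy\Big)^{k-1}\le C\rho^{-1}\Lambda^K .$$

Define the vector $\xi(z)$ by $a_0p_{\xi(z)}=-\delta\sum_i\iota_i\ell_i$, and put $\xi=0$ when $k=0$. It is symmetric in the points, and each of its coordinates has norm at most $C\Lambda^{-2}$.

*Step 3: the priors.* Let $\varphi$ be the standard Gaussian density of $\gamma$. Expanding over multi-indices $\beta$, write

$$\frac{\varphi(\gamma-\xi(z))}{\varphi(\gamma)}-1=e^{\gamma^\top\xi(z)-|\xi(z)|^2/2}-1=\sum_\beta(\gamma/\Lambda)^\beta R_{\beta,k}(z).$$

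The algebra property gives $\sum_\beta\|R_{\beta,k}\|_\otimes\le e^{C/\Lambda}-1\to0$, so Lemma 7 applies. Scale its measures so that $e^{\int fd\omega}\pi(df)$ is a probability.

Put $\nu_\gamma=\sum_\beta(\gamma/\Lambda)^\beta\nu_\beta$. Then $|\nu_\gamma|\le\pi$ when $|\gamma|_\infty\le\Lambda$. The prior for one block under hypothesis $\tau$ is the normalization of

$$e^{\int fd\omega}\,(\pi+\tau\nu_\gamma)(df)\;\varphi(\gamma)1\{|\gamma|_\infty\le\Lambda\}\,d\gamma. \tag{9}$$

*Step 4: comparison.* The exponential in (9) cancels the one in the Poisson likelihood. Put $M_k=\int f^{\otimes k}d\pi\le(3/2)^k$. On configurations of $k\le K$ points, (9) gives $(z,\gamma)$ the density

$$M_k(z)\,\varphi(\gamma-\tau\xi(z))\,1\{|\gamma|_\infty\le\Lambda\}$$

with respect to $\omega^{\otimes k}(dz)\,d\gamma/k!$.

Define comparison laws $\mathbb P^*_\tau$ for the data in one block. Under both, the points form a Poisson process with intensity $f\,d\omega$, where $f$ is drawn from $e^{\int fd\omega}\pi(df)$. The responses are

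$$Y_i=\tau\Delta_i+a_0p_{\gamma'}(x_i)+u_i,$$

with $\gamma'$ an independent standard Gaussian vector. Here $\Delta_i=\delta\iota_i(1-\ell_i(x_i))$ if $k\le K$, and $\Delta_i=0$ otherwise.

Substitute $\gamma=\gamma'+\tau\xi(z)$. The data measure induced by (9) then differs from $\mathbb P_\tau^*$ only through the configurations with $k>K$ and the truncation of $\gamma$. The variation of the difference is at most

$$C\{(N/M)^{K+1}+e^{-\Lambda^2/8}\}=o(1/M).$$

The same order therefore holds after normalization. Over all $M$ blocks, the error is $o(1)$.

Given the points, the two comparison laws are Gaussian with a common covariance matrix that dominates $\sigma^2I$. By (8), their divergence over all blocks is at most

$$\frac M{2\sigma^2}\sum_{k=1}^K\frac1{k!}\int|\Delta|^2M_k\,d\omega^{\otimes k}\le Cm\delta^2\rho^{d-\eta}\le CN^{-2s\eta/d}\rho^{-\eta}.$$

This tends to zero, because $\rho^{-1}\le N^{1/(d+2)}$ and $s>1$. Pinsker's inequality completes the proof. ∎

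### A.2 Proof of Theorem 1

*Upper bound.* Put $\rho=h/h_0$ and $\varrho_n=n^{-1}+\psi(n)$. The choice of $h$ gives

$$T/\mu_h\asymp(n\rho^d)^{-1}\le C\varrho_n,\qquad a^2\rho^{2b}\le C\varrho_n .$$

We also have $\mu_h/(T\log T)\to\infty$. If $\rho=1$, this follows from A4. Otherwise $N\le n^{d/(2s)}$, so that $\log T=O(\log n)$, while $n\rho^d\ge cn^{2b/(d+2b)}$.

Condition on (4). For either subsample, put $Z_t=S_h(T\mathbf e_t,\theta)$. Lemma 3 gives

$$\mathbb EZ_t^2\le C\{a^2\rho^{2b}+z_t^2+(1+\sigma_t^2)T/\mu_h\}.$$

Hence

$$Z_1^2+T^{-1}\sum_tZ_t^2=O_P(\varrho_n). \tag{10}$$

Write $\check\theta-\theta=c_*\mathbf 1+e$ with $e$ centred. The normal equations of (3) state that $S_h(v,\check\theta)=0$ for all $v$. Taking $v=e$ gives

$$\frac1{2\mu_h}\sum_{h\text{-pairs}}(e_{t_i}-e_{t_{i'}})^2=S_h(e,\theta)=T^{-1}\sum_te_tZ_t. \tag{11}$$

A cube $Q\in\mathcal Q_h$ contains at least two points of the common part with probability at least $c(N'\int_Qf_*)^2$. These events are independent, and their probabilities sum to at least $c\kappa_0\mu_h$. With probability tending to one, at least $c\mu_h$ of them occur.

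Take one pair from each such cube, without reference to the labels, and apply Lemma 1. With probability tending to one, the left side of (11) is at least $c\|e\|^2$. By (10) and Cauchy–Schwarz, $\|e\|^2=O_P(\varrho_n)$.

Now condition also on subsample 0. With sums over the $h$-pairs of subsample 1 that have $t_i=1$,

$$\hat c-c_*=\frac{Z_1+(T/\mu_h)\sum e_{t_{i'}}}{(T/\mu_h)\sum1}.$$

By (7), the denominator has mean $T^{-1}\sum_tW_{1t}\ge\kappa_0$ and variance $O(T/\mu_h)\to0$. The second term of the numerator has expected absolute value at most $T^{-1}\sum_tW_{1t}|e_t|\le F^2\|e\|$. So $(\hat c-c_*)^2=O_P(\varrho_n)$. Finally,

$$D_1(\hat\theta)\le2T\{\|e\|^2+(\hat c-c_*)^2\}.$$

Since $\alpha$ in Lemma 2 is arbitrary, (i) follows.

*Lower bound.* Lemma 6 and $D_0\le D_1$ give the term $T/n$. If $\psi(n)\ge1/n$, apply Lemma 8 with $I=\{1\}$. The two normalized series differ by $\delta$ in each of the coordinates $2,\dots,T$. Any test between the priors errs with probability at least $1/4$ under one of them. Choosing the series nearer to the estimate is such a test. Hence $D_1\ge(T-1)\delta^2/4$ with probability at least $1/4$ under one prior. Taking the larger of the two terms proves (ii). ∎

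### A.3 Proof of Theorem 2

*Upper bound.* If $\psi(n)\le\epsilon^2$, the result follows from Theorem 1. Otherwise use the identities

$$\psi(n)=(A^2)^{d/(d+2b)}(1/n)^{2b/(d+2b)}=T^{2b/(d+2b)}\psi(N).$$

They show that $A>\epsilon$ and $T>N^\eta$. In particular, $a\le2A$ and $s<d/2$.

*Step 1: the bandwidths.* We claim that, for $0\le j\le J$,

$$\frac{\bar K_j}{\mu_{h_j}}\le C\epsilon^2,\qquad A_j\Big(\frac{\bar K_j}{\mu_{h_j}}\Big)^{1/4}\le C\epsilon,\qquad \sum_{k\in\mathcal K_j}k^s\Big(\frac T{\mu_k}\Big)^{1/4}\le C\epsilon. \tag{12}$$

For the third bound, sum over all dyadic $k\le h_0$ with $(2k)^s>\epsilon$. The summand is of order $k^{s-d/4}(nN)^{-1/4}$.

- If $s<d/4$, the sum is at most $C\epsilon(nN\epsilon^{d/s})^{-1/4}$. This is at most $C\epsilon$, because $\epsilon\ge(nN)^{-s/d}$.
- If $s\ge d/4$, the sum is at most $C(nN)^{-1/4}\log N$. This is at most $C\epsilon$, because $\epsilon^4\ge N^\eta\psi(N)/n\ge N^\eta/(nN)$.

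The term $k=h_0$ of this sum gives the second bound for $j=0$. The first bound for $j=0$ follows from $T/\mu_{h_0}\asymp1/n$.

For $j\ge1$, put $\rho_j=h_j/h_0$. Then

$$\mu_{h_j}\asymp N\rho_j^d,\qquad K_j\asymp(\rho_j/\rho_J)^{2b},\qquad K_{j-1}/K_j=(A/\epsilon)^{2/J}\le N^\eta .$$

Define $\rho_*$ by $A^2\rho_*^{2b}=1/(N\rho_*^d)$; the common value is $\psi(N)$. Since $A^2\rho_J^{2b}\asymp\epsilon^2\ge\psi(N)$, we have $\rho_J\ge c\rho_*$. Thus

$$N^\eta/(N\rho_J^d)\le CN^\eta\psi(N)\le C\epsilon^2. \tag{13}$$

As $2b<d$, we also have $K_j\le C(\rho_j/\rho_J)^d$. Together with (13), this proves the first bound in (12).

For the second bound it suffices to show $N^\eta K_j^3\le CN\rho_j^d$. Up to constants, both sides are geometric in $j$, so we need only check $j=J$ and $j=0$. For $j=J$, use (13) and $\epsilon\le1$. For $j=0$,

$$N^\eta K_0\le A^2/\psi(N)=N^{(1-2s/d)\,2b/(d+2b)}\le N^{(1-2s/d)(2s/d)}\le N^{1/4},$$

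so that $N^\eta K_0^3\le N^{3/4}$. This proves (12).

*Step 2: the bias.* Condition on (4) for $h_0,\dots,h_J$. For centred $v$, put

$$B_j(v)=A_j\|P_{h_j}f_v\|_2+\sum_{k\in\mathcal K_j}k^s\|P_kf_v\|_2 .$$

Since $h_j^s\le CA_j$,

$$B_j(v)\le CA_j\|f_v\|_2. \tag{14}$$

Let $\phi=\Phi_{h_j}r$. By (4), $\|\phi\|_2\le CA_j$. On each cube of side $k\le h_j$, the function $\phi$ is a bounded constant times $g$, plus a polynomial of degree less than $s$. Hence $\|\phi-P_k\phi\|_2\le Ck^s$.

Write $\phi$ as $P_{h_j}\phi+\sum_{k\in\mathcal K_j}(P_k-P_{2k})\phi$ plus a remainder. The $k$th summand lies in $\mathcal P_k$ and has norm at most $Ck^s$. By the definition of $\mathcal K_j$, the remainder has norm at most $C\epsilon$. Using $\|f_v\|_2\le F\|v\|$, and the last bound in (4) for the contribution of $\zeta$, we obtain

$$\Big|\int f_v\Phi_{h_j}(r+\zeta)\Big|\le C_2B_j(v)+C\epsilon\|v\|. \tag{15}$$

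Fix $c_1=\kappa_0/(4C_2)$.

*Step 3: the induction hypothesis.* Each pilot response in period $t$ is within $L+2\sigma$ of $\theta_t$ with probability at least $3/4$. The number of these responses is Poisson with mean at least $\kappa n'$. By Hoeffding's inequality, all the medians are within $L+2\sigma$ of their $\theta_t$, except with probability $Te^{-cn}$. We condition on this event too.

Then $\mathcal L_{-1}$ contains a point within $\epsilon$ of $\theta$ in $\|\cdot\|$. All list members and their midpoints are at bounded supremum distance from $\theta$, so Lemma 3 applies to them.

Put $m_{-1}=1$. We show by induction that, with failure probability at most $\alpha/(2J+2)$ in each round,

$$\min_{\vartheta\in\mathcal L_j}\|\vartheta-\theta\|\le2m_j\epsilon,\qquad \log|\mathcal L_j|\le K_j/2. \tag{16}$$

Condition on the earlier rounds, and fix $\vartheta^*\in\mathcal L_{j-1}$ with $\|\vartheta^*-\theta\|\le2m_{j-1}\epsilon$.

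*Step 4: uniform accuracy.* Let $\mathcal V$ be the set of centred differences $v$ of members of $\mathcal L_{j-1}$ with $\|v\|\ge\epsilon$. For large $C_1$,

$$\sum_{v\in\mathcal V}\exp(-C_1\bar K_j\|v\|/\epsilon)\le e^{-C_1\bar K_j/2}. \tag{17}$$

If $\bar K_j<T$, this follows from $|\mathcal V|\le e^{K_{j-1}}$. Suppose instead that $\bar K_j=T$, and let $l\ge1$ be an integer. Each $v\in\mathcal V$ with $\|v\|\le l\epsilon$ is the centred version of $\epsilon z$ for some $z\in\mathbb Z^T$ with $|z|\le(l+1)\sqrt T$. By volume comparison there are at most $(Cl)^T$ such $z$. Summing over $l$ gives (17).

The number of bandwidths used in the round is at most $C\log(2A/\epsilon)$. This is at most $C\bar K_j$, because $T>N^\eta$ and, for $j\ge1$, $K_{j-1}\ge(A/\epsilon)^{2/J}$.

Apply Lemmas 3 and 4 to $\hat G_k(v)$, for each $v\in\mathcal V$ and each bandwidth in the round. Apply them also to $\hat S_j$, for each pair $(\vartheta^*,\vartheta')$ whose centred difference is in $\mathcal V$. By (17), the total failure probability is at most $C\bar K_je^{-C_1\bar K_j/2}$. Since $\bar K_j\ge1$, we can fix $C_1$, independently of the $m_j$, so that this is at most $\alpha/(2J+2)$.

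From now on, $C$ may depend on $C_1$ but not on the $m_j$. Off the failure event,

$$|\hat G_k(v)^{1/2}-\|P_kf_v\|_2|\le C\|v\|(x/\mu_k)^{1/4},\qquad |\hat S_j-\mathbb ES_{h_j}|\le C\|v\|(x/\mu_{h_j})^{1/2}.$$

By (12) and $\|v\|\ge\epsilon$, it follows that

$$|\hat B_j(v)-B_j(v)|\le C\epsilon^{1/2}\|v\|^{3/2},\qquad |\hat S_j-\mathbb ES_{h_j}|\le C\epsilon^{1/2}\|v\|^{3/2}. \tag{18}$$

*Step 5: $\vartheta^*$ survives.* Let $(\vartheta^*,\vartheta')$ be testable, with centred difference $v$. Modulo constants, its midpoint is $\vartheta^*+v/2$. Lemma 3, (6), (15) and (18) give

$$\hat S_j\le-\frac{\kappa_0}2\|v\|^2+C_2\hat B_j(v)+Cm_{j-1}\epsilon\|v\|+C\epsilon^{1/2}\|v\|^{3/2}\le\Big(-\frac{\kappa_0}4+\frac{Cm_{j-1}}{m_j}+\frac C{\sqrt{m_j}}\Big)\|v\|^2 .$$

This is negative if the constant $m_j\ge2m_{j-1}$ is large enough. So $\vartheta^*$ survives. By maximality, some member of $\mathcal L_j$ is within $m_j\epsilon$ of $\vartheta^*$. This proves the first part of (16).

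*Step 6: the new list is short.* The statistic $\hat S_j$ is odd in $v$, and $\hat B_j$ is even. At least one member of every testable pair is therefore eliminated.

Consequently, the centred difference $v$ of two distinct members of $\mathcal L_j$ satisfies $\|v\|\ge m_j\epsilon$ and $\hat B_j(v)>c_1\|v\|^2$. For large $m_j$, (18) and (14) give

$$\tfrac12c_1\|v\|^2\le B_j(v)\le CA_j\|f_v\|_2 .$$

Lemma 5 gives $\log|\mathcal L_j|\le CK_j/m_j^2$. This is at most $K_j/2$ for large $m_j$, which completes the induction.

Since $K_J=1$, the final list has exactly one member. By (16), $D_0(\hat\theta^\circ)\le4m_J^2T\epsilon^2$. The total failure probability is at most $\alpha+o(1)$. This proves (i).

*Lower bound.* Lemma 6 gives the first and third terms. Take $|I|=\lfloor T/2\rfloor$ and $m=n|I|$, so that $\psi(m)\ge\psi(N)$. If $\psi(m)<1/m$, the second term is smaller than the first. Otherwise apply Lemma 8. The two series are at squared $D_0$ distance

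$$\delta^2|I|(T-|I|)/T\ge2T\delta^2/9 .$$

The testing argument of section A.2 gives the second term. Taking the largest of the three terms proves (ii). ∎

### A.4 Proof of Theorem 3

By Lemma 6, $T/n\to0$ is necessary for either loss. If the bound in Theorem 2(i) tends to zero for some $\eta$, then $D_0\to0$ is attainable, by letting $\alpha$ decrease sufficiently slowly with $n$. Direct calculation gives

$$T\psi(n)=\Big(\frac{T^{d+2b-2s}}{n^{2s+2b}}\Big)^{\frac1{d+2b}},\qquad T\psi(N)=\Big(\frac{T^{d-2s}}{n^{2s+2b}}\Big)^{\frac1{d+2b}},\qquad T(nN)^{-2s/d}=\Big(\frac{T^{d-2s}}{n^{4s}}\Big)^{\frac1d}. \tag{19}$$

(i) If $4s\ge d$, then $d+2b-2s\le2s+2b$. So $T/n\to0$ implies $T\psi(n)\to0$, and Theorem 1(i) applies.

(ii) If $4s<d$, then $T\psi(n)$ is a positive power of $T/n^{\beta_1}$. This gives sufficiency. For $s\le1$ we have $\beta_1=4s/d$, and Theorem 1(ii) with $\eta=0$ gives necessity. If $T\ge n^\beta$ with $\beta>\beta_1$, then $T\psi(n)\ge N^c$ for some $c>0$. Apply Theorem 1(ii) with $\eta<c$.

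(iii) If $4s+2b>d$, then $2(s+b)/(d+2b)>1/2$ and $2s/d>1/3$. When $T\le n$, we have $T\le N^{1/2}$ and $T\le(nN)^{1/3}$. Hence $TN^\eta\psi(N)\to0$ for small $\eta$, and $T(nN)^{-2s/d}\to0$. Theorem 2(i) applies.

(iv) Suppose $T\le n^\beta$ with $\beta<\beta_0$. Since $\beta_0\le1$ and $4s\ge2s+2b$, the ratio $T/n$ and the last two expressions in (19) are all at most $N^{-c}$ for some $c>0$. If instead $T\ge n^\beta$ with $\beta>\beta_0$, then $T\psi(N)\ge N^c$ for some $c>0$. In each case, apply Theorem 2 with $\eta<\min(c,1)$. ∎
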